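# Margin Bounds for Markov Datasets: A Counterexample and a Short Proof of the Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper re-examines Truong's extension of the Koltchinskii–Panchenko margin bound to Markov datasets. The main theorem of that work is false as stated: a finite, reversible, stationary chain violates it with probability one. We give a short proof of a corrected theorem, in which the coefficient of the Rademacher or Gaussian complexity depends on the mixing time. Its symmetrization step uses only a coupling and a majority vote among the random signs. For reversible chains the optimal coefficient has order $\sqrt{t_{\rm mix}}$. Under a general Doeblin condition, an additional factor $\log\log n$ is necessary and sufficient.

## 1 Introduction

Margin bounds control the error of a classifier through the number of training points that it classifies with low confidence. For i.i.d. samples, Koltchinskii and Panchenko [1] obtained such bounds in terms of Rademacher and Gaussian complexities and applied them to neural networks. Their proof combines concentration, symmetrization and contraction.

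For dependent samples, symmetrization is the difficult step. One approach compares the sample with independent blocks [2, 3]. It was used for Rademacher bounds by Mohri and Rostamizadeh [4] and by Kuznetsov and Mohri [5]. Another cuts a Markov chain at regeneration times [6, 7], and leads to the complexity of Bertail and Portier [8], which has one sign per block. For blocks of fixed length, vector contraction [9] restores one sign per observation. The preprint [10] uses this combination of blocking and vector contraction, which is the closest argument we know to our Lemma 2.

Truong [11, Theorem 2] states a stronger result: the i.i.d. coefficient of the complexity remains valid for Markov chains, and dependence affects only the additive terms. **That statement is false, so we cannot prove it at its stated strength.** We disprove it, prove a corrected version, and show how large the correction must be.

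## 2 Preliminaries

### 2.1 Mathematical Background

Let $(X_i)$ be a Markov chain on a Polish space $\mathcal S$, with kernel $Q$, stationary law $P$ and arbitrary initial law $\nu$. For $m\ge1$, put
$$d(m)=\sup_x d_{\rm TV}(Q^m(x,\cdot),P),\qquad \bar d(m)=\sup_{x,y}d_{\rm TV}(Q^m(x,\cdot),Q^m(y,\cdot)),$$
$$t_{\rm mix}=\min\{m:d(m)\le\tfrac14\},\qquad \tau_{\min}=\inf_{0\le u<1}\Big(\frac{2-u}{1-u}\Big)^2\min\{m:\bar d(m)\le u\}.$$
Since $d\le\bar d\le2d$ and $\bar d$ is submultiplicative, we have $d(jt_{\rm mix})\le2^{-j}$ and $t_{\rm mix}\le\tau_{\min}\le9t_{\rm mix}$. We assume $t_{\rm mix}<\infty$, as the bounds are otherwise vacuous.

This is Paulin's definition of $\tau_{\min}$. The paper [11] quotes his inequality but defines $\tau_{\min}$ with $d$ in place of $\bar d$. That value is no larger, so our counterexamples apply to both definitions.

Throughout, $\varepsilon_i$ are independent uniform signs, independent of the data, and suprema are assumed measurable. We use three standard facts.

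**(F1) Symmetrization** [12, Section 6.1]. For independent $Z_j$ and a class of functions $h$ with integrable envelope,
$$\mathbb E\sup_h\sum_j\big(\mathbb Eh(Z_j)-h(Z_j)\big)\le2\,\mathbb E\sup_h\sum_j\varepsilon_jh(Z_j).$$

**(F2) Contraction** [12, proof of Theorem 4.12]. If $\psi$ is $L$-Lipschitz and $T\subset\mathbb R^n$ is bounded, then
$$\mathbb E\sup_{u\in T}\sum_i\varepsilon_i\psi(u_i)\le L\,\mathbb E\sup_{u\in T}\sum_i\varepsilon_iu_i.$$

**(F3) Concentration** [13, Corollary 2.11 of the arXiv version]. If changing one coordinate changes $\Phi:\mathcal S^n\to\mathbb R$ by at most $1/n$, then $\Phi=\Phi(X_1,\dots,X_n)$ satisfies
$$\mathbb P\big(|\Phi-\mathbb E\Phi|\ge t\sqrt{\tau_{\min}/n}\big)\le2e^{-2t^2}.$$

### 2.2 Problem Setting

Let $P_n=n^{-1}\sum_{i\le n}\delta_{X_i}$. For a uniformly bounded class $\mathcal F$, set
$$R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\varepsilon_if(X_i)\Big|.$$
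Define $G_n(\mathcal F)$ likewise with standard Gaussian multipliers. Conditioning on their signs and applying Jensen's inequality gives
$$R_n(\mathcal F)\le\sqrt{\pi/2}\;G_n(\mathcal F).\tag{1}$$

Let $\varphi\ge\mathbf 1_{(-\infty,0]}$ be non-increasing, with Lipschitz constant $L(\varphi)$. An example is the ramp $\varphi_0(x)=\min\{1,(1-x)_+\}$. We say that *the margin bound holds with $(C,\Delta)$* if, for every such $\mathcal F$ and $\varphi$ and every $t>0$, with probability at least $1-\frac{\pi^2}{3}e^{-2t^2}$,
$$P\{f\le0\}\le P_n\varphi\Big(\frac f\delta\Big)+\frac{C\,L(\varphi)}{\delta}R_n(\mathcal F)+\Big(t+\sqrt{\log\log_2(2/\delta)}\Big)\sqrt{\frac{\tau_{\min}}n}+\Delta\tag{2}$$
simultaneously for all $f\in\mathcal F$ and $\delta\in(0,1]$.

Theorem 2 of [11] asserts this with $(8,B_n)$, where
$$B_n=\sqrt{\frac2{n(1-\lambda)}+\frac{64}{n^2(1-\lambda)^2}\Big\|\frac{d\nu}{dP}-1\Big\|_2}$$
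and $\lambda$ is the norm of $Q$ on the mean-zero subspace of $L_2(P)$. Its Gaussian version has $2\sqrt{2\pi}\,G_n$ in place of $8R_n$, and $\Delta=B_n+2/\sqrt n$.

### 2.3 Contributions

- We disprove both versions of that theorem (Proposition 1).
- We prove a corrected bound for all the chains above (Theorem 3). Its complete proof is in Appendices A and B. It needs no spectral estimate, Gaussian comparison theorem, vector contraction inequality or assumption on $\nu$.
- We find the optimal dependence of $C$ on $t_{\rm mix}$ for reversible chains, and on $n$ for Doeblin chains (Section 4). We are not aware of earlier versions of these two results.

## 3 Main Results

### 3.1 A Counterexample to the Stated Bound

**Proposition 1.** *Fix integers $n,s\ge1$. Let $\nu=P$ be uniform on $\mathcal S=\{1,\dots,2n\}$, let*
$$Q(x,\cdot)=(1-1/s)\,\delta_x+(1/s)\,P,$$
*and let $\mathcal F=[-1,1]^{\mathcal S}$. The chain is irreducible and reversible, and*
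$$t_{\rm mix}\le2s,\quad \tau_{\min}\le9s,\quad B_n=\sqrt{2s/n},\quad R_n(\mathcal F),\,G_n(\mathcal F)\le\sqrt{1/s+1/n}.$$
*For every trajectory, some $f\in\mathcal F$ has $P\{f\le0\}\ge\frac12$ and $P_n\varphi_0(f)=0$.*

*Proof.* The matrix $Q$ is positive and symmetric, $\lambda=1-1/s$, and $\bar d(m)=(1-1/s)^m$. This gives the first three estimates.

Let $n_x$ count the visits to $x$, and let $V$ count the visited states, so that $\mathbb EV\le1+n/s$. Given the trajectory,
$$\mathbb E_\varepsilon\sup_f\Big|\sum_i\varepsilon_if(X_i)\Big|=\sum_x\mathbb E_\varepsilon\Big|\sum_{i:X_i=x}\varepsilon_i\Big|\le\sum_x\sqrt{n_x}\le\sqrt{nV}.$$
The same holds for Gaussian multipliers. Taking expectations bounds both complexities. Finally, let $f$ equal $1$ on the visited states and $-1$ elsewhere. ∎

Take $s=10^4$, $n=10^8$, $t=2$ and $\delta=1$. In both versions of [11, Theorem 2], the right side is less than $0.16$ and the left side is at least $0.5$. The failure probability is therefore $1$, while the asserted bound on it is less than $0.002$.

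The same example refutes the symmetrization inequality [11, Lemma 1]. With base class $\mathcal F$, all labels $+1$ and $l=L_1=b_1=1$, it also refutes the network bound [11, Theorem 3], whose right side is less than $0.23$.

The error lies in the first lemma of Appendix A of [11]. For an arbitrary process $X$ and an independent copy $X'$, it asserts
$$\mathbb E\sup_f\Big|\sum_i\varepsilon_i\big(f(X_i)-f(X_i')\big)\Big|=\mathbb E\sup_f\Big|\sum_i\big(f(X_i)-f(X_i')\big)\Big|.$$
When $n=2$ and $X_1=X_2$, the left side is half the right side. Exchanging the two trajectories preserves their joint law, but exchanging one coordinate need not.

Now let $n\to\infty$ with $s$ fixed. If $C$ does not depend on $n$ and $\Delta\to0$, then (2) on these chains forces
$$C\ge\tfrac12\sqrt s\ge\sqrt{t_{\rm mix}/8}.\tag{3}$$

### 3.2 Probabilistic Bounds for General Function Classes

Define
$$a_m=\mathbb E|\varepsilon_1+\dots+\varepsilon_m|,\qquad\kappa_m=\frac{2m-1}{a_m}.$$
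The sum has second moment $m$ and fourth moment at most $3m^2$, so Hölder's inequality gives $a_m\ge\sqrt{m/3}$. Thus $\kappa_1=1$ and $\kappa_m\le\sqrt{12m}$.

The key lemma is the following symmetrization inequality, proved in Appendix A.

**Lemma 2.** *For every class $\mathcal G$ of $[0,1]$-valued functions and every integer $m\ge1$,*
$$\mathbb E\sup_{g\in\mathcal G}(Pg-P_ng)\le2\kappa_m\,\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\varepsilon_ig(X_i)+2d(m)+\frac{7m-5}{n}.$$

Appendix B deduces the corrected theorem from it.

**Theorem 3.** *For every integer $m\ge1$, the margin bound holds with*
$$C=4\kappa_m,\qquad\Delta=2d(m)+\frac{7m-5}{n}.$$
*It also holds with $2\sqrt{2\pi}\,\kappa_mG_n(\mathcal F)$ in place of $CR_n(\mathcal F)$.*

For i.i.d. data and $n\ge2$, the choice $m=1$ recovers both inequalities stated in [11].

In general, take $m=t_{\rm mix}\lceil\log_2(2\sqrt n)\rceil$. Then $2d(m)\le n^{-1/2}$, and $\Delta\le\sqrt{2/n}\le B_n$ whenever $n\ge300m^2$. In that range, (2) holds with the original $B_n$, and only the coefficient $8$ changes, to $O(\sqrt{t_{\rm mix}\log n})$.

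### 3.3 Bounds for Deep Neural Networks and Bayesian Learning

Suppose that labels $Y_i\in\{-1,1\}$ are drawn independently given the chain, each from a fixed conditional law given $X_i$. Let $\mathcal H_0$ be a uniformly bounded base class. Let $\sigma_j:\mathbb R\to[-1,1]$ be $L_j$-Lipschitz with $\sigma_j(0)=0$, and put
$$\mathcal H_j=\mathcal H_{j-1}\cup\Big\{\sigma_j\Big(\sum_iw_ih_i\Big):h_i\in\mathcal H_{j-1},\ \|w\|_1\le b_j\Big\}.$$

**Corollary 4.** *The conclusion of Theorem 3 holds for the margins $yf(x)$, $f\in\mathcal H_l$, with complexity term*
$$\frac{2\sqrt{2\pi}\,\kappa_mL(\varphi)}{\delta}\prod_{j=1}^l(2L_jb_j+1)\,G_n(\mathcal H_0).$$

*Proof.* The chain $(X_i,Y_i)$ has the same $d$ and $\bar d$ as $(X_i)$, and the labels can be absorbed into the signs. The class added at layer $j$ contains $0$, so its absolute supremum is at most the sum of its two one-sided suprema. Hence (F2) gives $R_n(\mathcal H_j)\le(1+2L_jb_j)R_n(\mathcal H_{j-1})$. Apply Theorem 3 and (1). ∎

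For functions $f(x,\theta)$ with a fixed prior on $\theta$, Theorem 3 also holds with the true and empirical losses averaged over the prior. Here $R_n$ is computed on $(X_i,\theta_i)$, where the $\theta_i$ are independent draws from the prior. To see this, use the functions $\mathbb E_\theta\psi(2^kf(\cdot,\theta))$ in Appendix B, and move $\mathbb E_\theta$ outside the supremum by Jensen's inequality before applying (F2).

## 4 Extension to Sharp Bounds for Reversible and Doeblin Chains

Regeneration improves the factor $\sqrt{\log n}$. The next two results are proved in Appendices C and D, and are not needed for Theorem 3.

**Theorem 5.** *Suppose that $Q^m(x,\cdot)\ge\frac12\xi$ for all $x$, where $\xi$ is a probability measure.*

*(a) If $\xi=P$, the margin bound holds with $\big(10\kappa_m,\ 8\sqrt{m/n}\big)$.*

*(b) For any $\xi$ and $n\ge4$, it holds with $\big(4J\kappa_m,\ 8J\sqrt{m/n}\big)$, where $J=\lceil\log_2\log_2n\rceil$.*

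*Every reversible chain satisfies the hypothesis of (a) with $m=2t_{\rm mix}$. For such chains the margin bound therefore holds with*
$$C=49\sqrt{t_{\rm mix}},\qquad\Delta=12\sqrt{t_{\rm mix}/n}.$$

By (3), the last coefficient is optimal up to an absolute constant. The iterated logarithm in (b) is also unavoidable.

**Proposition 6.** *For each $n=8^k$, $k\ge2$, there are a finite irreducible chain and a class $\mathcal F$ such that $Q(x,\cdot)\ge\frac12\nu$ for all $x$, and*
$$t_{\rm mix}\le2,\qquad\lambda\le2^{-1/2},\qquad B_n=O(n^{-1/2}),\qquad R_n(\mathcal F)\le7n^{-1/3}.$$
*With probability tending to $1$ as $k\to\infty$, some $f\in\mathcal F$ satisfies*
$$P\{f\le0\}-P_n\varphi_0(f)\ge\tfrac15n^{-1/3}\log k.$$

On these chains, (2) requires $C=\Omega(\log\log n)$ even if $\Delta$ has order $n^{-1/3}$. In particular, no coefficient that stays bounded when $t_{\rm mix}$ and $(1-\lambda)^{-1}$ do can repair [11, Theorem 2] for all chains.

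## 5 Conclusions

Dependence in a Markov dataset changes the coefficient of the complexity term as well as the additive terms. Once this is allowed for, the margin bound has a short proof. The coefficient has order $\sqrt{t_{\rm mix}}$ for reversible chains. For non-reversible chains of which only the mixing time is known, our results leave its dependence on $n$ between $\log\log n$ and $\sqrt{\log n}$.

## Appendix A: Proof of Lemma 2

For a chain $W=(W_1,\dots,W_N)$ with stationary law $\mu$, and a class of $[0,1]$-valued functions $h$, write
$$D(W)=\mathbb E\sup_h\sum_j\big(\mu h-h(W_j)\big),\qquad\rho(W)=\mathbb E\sup_h\sum_j\varepsilon_jh(W_j).$$
For $X=(X_1,\dots,X_n)$ the class is $\mathcal G$. Since $D(X)\le n$ and $\rho(X)\ge0$, we may assume $m\le n$.

For a fixed sequence, inserting an entry increases $\rho$ by an amount in $[0,\frac12]$. The lower bound is Jensen's inequality, and the upper bound follows from $\varepsilon h\le\varepsilon_+$. Thus inserting, deleting or replacing an entry changes $\rho$ by at most $\frac12$.

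**Step 1: windows.** Put $\ell=2m-1$ and $N=\lfloor(n-m+1)/\ell\rfloor$. Sort the windows $(X_s,\dots,X_{s+m-1})$, $1\le s\le\ell N$, by the residue of $s$ modulo $\ell$. This gives sequences $W^1,\dots,W^\ell$, each consisting of $N$ disjoint windows.

Within a sequence, each window starts $m$ steps after the previous one ends. So $W^r$ is a Markov chain whose kernel $K(w,\cdot)$ is the law of a $Q$-path of length $m$ started from $Q^m(w_m,\cdot)$. Its stationary law $\mu$ is the law of such a path started from $P$. In particular, $d_{\rm TV}(K(w,\cdot),\mu)\le d(m)$ for all $w$.

On windows, use the functions $h_g(w)=m^{-1}\sum_ig(w_i)$, for which $\mu h_g=Pg$. Summing $Pg-h_g$ over all windows gives $\sum_ic_i(Pg-g(X_i))$, where $0\le c_i\le1$ and $\sum_ic_i=\ell N\ge n-3(m-1)$. Hence
$$D(X)\le\sum_{r=1}^\ell D(W^r)+3(m-1).\tag{4}$$

**Step 2: coupling** (as in [2]). Fix $r$ and draw $V_1\sim\mu$ independently of $W_1^r$. For $j\ge2$, given all earlier pairs, draw $(W^r_j,V_j)$ from a maximal coupling of $K(W^r_{j-1},\cdot)$ and $\mu$. The $V_j$ are i.i.d., and the expected number $M$ of mismatches is at most $1+Nd(m)$. By (F1),
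$$D(W^r)\le D(V)+M\le2\rho(V)+M\le2\rho(W^r)+2\big(1+Nd(m)\big).\tag{5}$$

**Step 3: majority vote.** Let $\zeta_j$ be the majority of the signs $\varepsilon_i$ in the $j$-th window of $W^r$, with ties broken by independent fair coins. The $\zeta_j$ are independent uniform signs, independent of $X$.

The numbers $\mathbb E[\varepsilon_i\zeta_j]$, for $i$ in that window, are equal and sum to $a_m$. (This is the classical computation of the first Fourier coefficients of majority [14].) Therefore $\mathbb E[\varepsilon_i\mid\zeta]=a_m\zeta_j/m$ in that window. Signs outside the windows of $W^r$ have conditional mean zero. Jensen's inequality gives
$$\rho(X)\ge\mathbb E\sup_g\sum_i\mathbb E[\varepsilon_i\mid\zeta]\,g(X_i)=a_m\,\rho(W^r).\tag{6}$$

Combining (4)–(6) with $\ell N\le n$, we obtain
$$D(X)\le\frac{2\ell}{a_m}\rho(X)+2\ell+2nd(m)+3(m-1)=2\kappa_m\rho(X)+2nd(m)+7m-5.\qquad∎$$

## Appendix B: Proof of Theorem 3

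Suppose that $D(X)\le c\,\rho(X)+n\Delta$ for all $[0,1]$-valued classes. We show, by the dyadic argument of [1], that the margin bound holds with $(2c,\Delta)$. Theorem 3 then follows from Lemma 2 and (1).

Let $\psi=\min\{\varphi,1\}$ and, for $k\ge1$, let $\Phi_k=\sup_f(P-P_n)\psi(2^kf)$. The hypothesis and (F2) give
$$\mathbb E\Phi_k\le c\,2^kL(\varphi)R_n(\mathcal F)+\Delta.$$
By (F3), outside an event of probability at most $\sum_k2k^{-2}e^{-2t^2}=\frac{\pi^2}3e^{-2t^2}$,
$$\Phi_k\le\mathbb E\Phi_k+\big(t+\sqrt{\log k}\big)\sqrt{\tau_{\min}/n}\qquad\text{for all }k.$$

Given $\delta\in(0,1]$, choose $k=\lfloor\log_2(2/\delta)\rfloor$, so that $1/\delta\le2^k\le2/\delta$. Since $\psi$ is non-increasing and equals $1$ on $(-\infty,0]$,
$$\mathbf 1\{x\le0\}\le\psi(2^kx)\le\varphi(x/\delta).$$
Thus $P\{f\le0\}\le P_n\varphi(f/\delta)+\Phi_k$, which gives (2). ∎

## Appendix C: Proof of Theorem 5

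Only Step 2 of Appendix A changes. Let $W$ be one of the window chains. Its kernel can be written $K=\frac12\xi'+\frac12U$, where $\xi'$ is the law of a window started from $\xi$ and $U$ is a Markov kernel.

**Regeneration** (as in [6, 7, 8]). Generate $W$ for all times by tossing a fair coin at each step, and either restarting from $\xi'$ or moving by $U$. The restarts cut the trajectory into runs. Replace the first run by a $U$-path of the same length started from $\xi'$. This changes at most two entries in expectation.

The runs $Z_1,Z_2,\dots$ are now i.i.d., with length $i$ having probability $2^{-i}$. Write $h(Z_j)$ for the sum of $h$ over a run. Iterating $\mu=\frac12\xi'+\frac12\mu U$ gives $\mu=\sum_{i\ge0}2^{-i-1}\xi'U^i$, so $\mathbb Eh(Z_j)=2\mu h$.

Let $k=\lfloor N/2\rfloor$ and $Z=(Z_1,\dots,Z_k)$. The total length $T$ has mean and variance $2k$, so $\mathbb E|T-N|\le\sqrt N$. The quantity $\rho(Z)$ uses one sign per run. Let $\rho_*$ be its analogue with one sign per entry. By (F1), $N\le2k+1$ and the observation opening Appendix A,
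$$D(W)\le2\rho(Z)+\sqrt N+3,\qquad\rho_*\le\rho(W)+\tfrac12(\sqrt N+2).\tag{7}$$

We compare $\rho(Z)$ with $\rho_*$ through two consequences of Jensen's inequality.

* *Thinning.* Discarding terms independently of their signs cannot increase $\rho$. Retaining each term independently with probability $p$ leaves at least $p\rho$.
* *Selection.* Mark a segment of each run, determined by the run's length. Keep that segment only if all its entrywise signs agree. With one sign per kept segment, the resulting $\rho$ is at most $\rho_*$. Indeed, condition on the runs, on which segments are kept, and on their common signs. Every other sign then has mean zero.

**Part (a).** Here $\xi'=\mu$, so $\mu U=\mu$ and the runs are stationary $U$-paths. For $0\le c\le3$, let $r(c)$ be the value of $\rho$ for $k$ independent stationary $U$-paths, each of length $i\ge1$ with probability $c4^{-i}$ and otherwise empty.

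Cut each run in half, giving any middle entry to the first half. The halves have length $i\ge1$ with probabilities $3\cdot4^{-i}$ and $\frac32\cdot4^{-i}$, respectively. A whole run has length $i$ and constant signs with probability $2^{-i}2^{1-i}=2\cdot4^{-i}$. Subadditivity of the supremum, thinning and selection give, in turn,
$$\rho(Z)\le r(3)+r(\tfrac32)\le\big(\tfrac32+1\big)r(2)\le\tfrac52\rho_*.$$
By (7), $D(W)\le5\rho(W)+\frac72\sqrt N+8$. Then (4), (6) and $\ell\sqrt N\le\sqrt{2mn}$ yield
$$D(X)\le5\kappa_m\rho(X)+5\sqrt{mn}+19m.$$
If $n\ge64m$, the last two terms total at most $8\sqrt{mn}$. Otherwise $D(X)\le n\le8\sqrt{mn}$. Appendix B now gives (a).

**Part (b).** Number the entries of each run from its end, starting at $1$. For $q=1,2,4,\dots,2^{J-1}$, consider the piece with numbers in $[q,2q)$. It is nonempty with probability $2^{1-q}$. Given that it is nonempty, memorylessness shows that it has the law of the last $\min\{q,|Z_1|\}$ entries of $Z_1$.

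The signs on those last entries agree with conditional probability at least $2^{1-q}$. Select them, and then discard further segments so that the retention probability is exactly $2^{1-q}$ for every run length. This shows that the pieces belonging to each $q$ contribute at most $\rho_*$ to $\rho(Z)$.

The expected number of entries left over is $k2^{2-2^J}\le2$. Hence $\rho(Z)\le J\rho_*+1$, and (7) gives
$$D(W)\le2J\rho(W)+J(2\sqrt N+7).$$
The additive term is at most $J$ times that in (a), and we conclude in the same way.

**Reversible chains.** The following is a version of the separation estimate of Aldous and Diaconis [15]. Put $s=t_{\rm mix}$. Let $q_x$ be the minimum of $1$ and the $P$-density of the absolutely continuous part of $Q^s(x,\cdot)$. Then $Pq_x\ge\frac34$, so $Q^sq_x\ge\frac34-\frac14=\frac12$ everywhere. By reversibility,
$$Q^{2s}(x,A)\ge\int q_x(z)\,Q^s(z,A)\,P(dz)=\int_AQ^sq_x\,dP\ge\tfrac12P(A).$$
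The stated constants follow from $\kappa_m\le\sqrt{12m}$. ∎

## Appendix D: Proof of Proposition 6

**The chain.** A state $(u,r)$ consists of a tag $u\in\{1,\dots,n^3\}$ and a level $r\in\{1,\dots,k\}$. Let $\nu$ be uniform on the states of level $k$. From $(u,r)$ with $r>1$, move to $(u,r-1)$ with probability $\frac12$, and otherwise restart from $\nu$. From level $1$, always restart.

Then $Q=\frac12\nu+\frac12U$ for a Markov kernel $U$. It follows that $\bar d(m)\le2^{-m}$, $\nu\le2P$ and $PU\le2P$. If $Pg=0$, then
$$\|Qg\|_2^2=\tfrac14\operatorname{Var}_P(Ug)\le\tfrac14PU|g|^2\le\tfrac12\|g\|_2^2.$$
This proves the claims about $t_{\rm mix}$, $\lambda$ and $B_n$. The excursions between restarts are i.i.d., and each ends at level $s$ with probability at most $2^{s-k}$.

Put $a=4^{k-1}$, and let $\mathcal F$ consist of the functions $f_A(u,r)=\mathbf 1_A(u)/r$ with $|A|\le a$.

**The generalization gap.** Excursion lengths are dominated by a geometric variable of mean $2$. Among the first $n/4$ excursions, the number reaching level $1$ is binomial with mean $2a$. By Chebyshev's inequality, with probability tending to $1$, these excursions all finish by time $n$ and at least $a$ of them reach level $1$.

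Let $A$ be the set of tags of $a$ such excursions. Then $P_nf_A\ge a(\log k)/n$. Tags are uniform under $P$, and $\varphi_0(f_A)=1-f_A$. Therefore
$$P\{f_A\le0\}-P_n\varphi_0(f_A)\ge\frac{a\log k}{n}-\frac a{n^3}\ge\tfrac15n^{-1/3}\log k.$$

**The complexity.** Let $S_j$ be the sum of $\varepsilon_i/r_i$ over excursion $j$, where $r_i$ is the level at time $i$. Given that the excursion ends at level $s$,
$$\mathbb Ee^{\pm sS_j}\le\exp\Big(\frac{s^2}2\sum_{r\ge s}r^{-2}\Big)\le e^s.$$
Since $x_+\le e^{sx}$, the conditional mean of $(|S_j|-2)_+$ is at most $2e^{-s}$. Hence
$$\mathbb E(|S_j|-2)_+\le\sum_{s\ge1}2^{s-k}\cdot2e^{-s}\le6\cdot2^{-k}.$$

The first $n$ excursions have distinct tags, except with probability at most $1/n$. When they do, every $A$ with $|A|\le a$ satisfies
$$\Big|\sum_{i\le n}\varepsilon_if_A(X_i)\Big|\le2a+\sum_{j\le n}(|S_j|-2)_++k,$$
where $k$ accounts for an unfinished excursion. On the exceptional event, the left side is at most $n$. Thus
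$$nR_n(\mathcal F)\le2a+6\cdot4^k+k+1\le7\cdot4^k=7n^{2/3}.\qquad∎$$
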